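# Noisy SVGD can take exponential time to reach its limit, whatever the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy Stein Variational Gradient Descent (SVGD) moves $n$ particles in $\mathbb R^d$ by adding a kernel interaction to the Langevin algorithm. Priser, Bianchi and Salim proved that its long-time limit approaches the target as $n$ grows, and asked how fast this limit is reached. We determine the worst case over smooth targets satisfying a logarithmic Sobolev inequality with dimension-free constants, a class on which the Langevin diffusion mixes in logarithmic time. For $n\lesssim\sqrt{d/\log d}$, we construct such a target on which noisy SVGD needs time $\exp(cd/n^2)$. The target is exponentially close to the standard Gaussian, and it defeats every normalized smooth kernel, even one chosen adaptively. Conversely, with the Gaussian kernel, the continuous-time system mixes within time $\exp(C(1+d/n^2))\log(2nd)$ for all $n$ and $d$. Hence the exponent $d/n^2$ is optimal, and order $\sqrt{d/\log d}$ particles are necessary and sufficient for polynomial mixing.

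## 1 Introduction

Many computations in Bayesian statistics require samples from a distribution
$$\pi(x)\propto \exp(-F(x)),\qquad x\in\mathbb R^d .$$
If $F$ has a bounded Hessian and $\pi$ satisfies a Logarithmic Sobolev Inequality (LSI), the Langevin diffusion started around a mode approaches $\pi$ in time $O(\log d)$.

SVGD [16] instead moves $n$ particles that interact through a kernel. Noisy SVGD [19, 22] superposes the two dynamics. With infinitely many particles, each of the two components dissipates the Kullback-Leibler divergence, so the Langevin rate is preserved [19, Prop. 3 and 4]. We study what remains of this rate when $n$ is finite.

### 1.1 Related works

Zhang et al. [22] analyzed SVGD with Langevin noise under contraction conditions that make the interaction a small perturbation. Priser, Bianchi and Salim [19] need no such condition. They showed that the empirical measure of the particles has a nonempty limit set $\mathscr L^n$, and that $\mathscr L^n$ tends to $\pi$ as $n\to\infty$.

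Banerjee and Kim [6] obtained rates for the continuous-time system by extending the joint entropy identity of [5]. Their bounds compare the particles with $\pi$ or with the population limit. The bounds on the distance to $\pi$ decay exponentially in time down to a floor depending on $n$ and $d$, so they do not measure the distance to $\mathscr L^n$. The first question in the conclusion of [19] is therefore left unanswered:

*For a fixed number of particles, how long does noisy SVGD need to reach $\mathscr L^n$?*

We know of no earlier result showing that this time can be much longer than for the Langevin diffusion. Two lines of work bear on the question.

- For several mean-field systems, the $n$-particle dynamics converges at a rate independent of $n$, see for example [14]. This suggests that noisy SVGD inherits the Langevin rate.
- Noisy SVGD does not preserve $\pi^{\otimes n}$ [20], unlike the variant with correlated noise studied in [12]. Moreover, deterministic SVGD underestimates variances in high dimension [2, 23]. We show that the small part of this effect which survives the noise can destroy fast mixing.

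### 1.2 Contributions

- Our main result is a lower bound $\exp(cd/n^2)$ on the time needed to reach $\mathscr L^n$ (Th. 1). It holds for the discrete algorithm and for its diffusion limit. One target, which satisfies the assumptions of [19], serves for all kernels.
- We prove a matching upper bound for the Gaussian kernel used in [19], for all $n$ and $d$ (Th. 2). For an arbitrary kernel, we prove an upper bound that matches when $n$ is bounded (Th. 3).
- We deduce the number of particles needed for polynomial mixing (Cor. 1).

### 1.3 Paper structure

Section 2 collects the classical results that we use, and Section 3 defines the algorithm and its mixing time. The theorems are stated in Section 4, and Section 5 presents the three propositions behind them. Section 6 concludes. Complete proofs are given in the Appendix.

## 2 Background

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $\mu(f)=\int f\,d\mu$, $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$ and $\pi_0=\mathcal N(0,I_d)$. For $\Pi\propto e^{-U}$ and a vector field $b$, we set $\operatorname{div}_\Pi b=\operatorname{div}b-\langle b,\nabla U\rangle$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $d$.

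### 2.2 Functional inequalities

Let $\mathrm{KL}(\mu\|\Pi)=\int\log\frac{d\mu}{d\Pi}\,d\mu$ and $\mathcal I(\mu\|\Pi)=\int\|\nabla\log\frac{d\mu}{d\Pi}\|^2d\mu$. The measure $\Pi$ satisfies LSI($\alpha$) if $\mathrm{KL}(\cdot\|\Pi)\le\frac1{2\alpha}\mathcal I(\cdot\|\Pi)$. This property tensorizes, holds for $\pi_0$ with $\alpha=1$, and implies Talagrand's inequality $W_2^2(\mu,\Pi)\le\frac2\alpha\mathrm{KL}(\mu\|\Pi)$ [4]. With $\mathrm{Ent}_\Pi(f)=\Pi(f\log f)-\Pi(f)\log\Pi(f)$, Rothaus' lemma [4, Sec. 5.1] states that
$$\mathrm{Ent}_\Pi(g^2)\le \mathrm{Ent}_\Pi\big((g-\Pi(g))^2\big)+2\,\mathrm{Var}_\Pi(g).\tag{1}$$

### 2.3 Diffusions

Let $\Pi\propto e^{-U}$ satisfy LSI($\alpha$) on $\mathbb R^N$, where $U$ is $C^2$ with bounded Hessian. Let $\lambda>0$, let $b$ be $C^1$ with linear growth, and consider
$$dX_t=\big(b(X_t)-\lambda\nabla U(X_t)\big)dt+\sqrt{2\lambda}\,dW_t.\tag{2}$$
If $X_0\sim P$, we denote the law of $X_t$ by $PS_t$. Let $Y$ be the stationary solution for $b=0$. We use four known results.

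*Entropy dissipation* ([13], [8, Sec. 7.4], and the chain rule of [1, Sec. 10.1]). If $\mathrm{KL}(P\|\Pi)<\infty$ and $P_t=PS_t$, then $t\mapsto\mathrm{KL}(P_t\|\Pi)$ is absolutely continuous. For almost every $t$, $\mathcal I(P_t\|\Pi)$ is finite and
$$\frac d{dt}\mathrm{KL}(P_t\|\Pi)=-\lambda\,\mathcal I(P_t\|\Pi)+\int\Big\langle b,\nabla\log\frac{dP_t}{d\Pi}\Big\rangle dP_t.\tag{3}$$

*Reverse hypercontractivity* [3, 9, 18], in its two-function form with exponents $1/2$. If $e^{2\alpha\lambda T}\ge4$, then
$$\mathbb P(Y_0\in E_0,\ Y_T\in E_1)\ge\Pi(E_0)^2\,\Pi(E_1)^2.\tag{4}$$

*The Feynman-Kac bound* [21]. If $V\ge0$ and $\mu(V)\le\frac\lambda4\mathcal I(\mu\|\Pi)+M$ for all $\mu$, then
$$\mathbb E\exp\Big(\int_0^TV(Y_t)\,dt\Big)\le e^{MT}.\tag{5}$$

*Girsanov's bound* [15, Ch. 7]. Let $X'$ solve (2) with an additional adapted drift $\beta_t$ and the same initial law. The divergence of its law on $[0,T]$ with respect to that of $X$ is at most $\frac1{4\lambda}\mathbb E\int_0^T\|\beta_t\|^2dt$.

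## 3 Noisy Stein Variational Gradient Descent

**Assumption 1.** $F$ is $C^2$, $\|\nabla^2F\|_{op}\le L$, and $\pi$ satisfies LSI($\alpha$).

This implies the growth conditions on $F$ required in [19] (Lem. 1 below).

**Assumption 2.** The kernel $K$ is smooth, symmetric and positive semidefinite. For every $x$, $K(x,x)=1$ and $\nabla_1\nabla_2K(x,x)\preceq\ell^2I_d$.

By the Cauchy-Schwarz inequality in the reproducing kernel Hilbert space $\mathcal H_0$ of $K$, we then have $|K|\le1$ and $\|\nabla_2K\|\le\ell$. The Gaussian (RBF) kernel $e^{-\|x-y\|^2/2}$ and the inverse multiquadric (IMQ) kernel $(1+\|x-y\|^2/2)^{-1/2}$ satisfy Assumption 2 with $\ell=1$. So do their versions with a larger bandwidth.

For a configuration $\mathbf x=(x^1,\dots,x^n)$, the Stein drift $b=(b_1,\dots,b_n)$ is
$$b_i(\mathbf x)=\frac1n\sum_{j\in[n]}\big(-K(x^i,x^j)\nabla F(x^j)+\nabla_2K(x^i,x^j)\big).\tag{6}$$
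Given $\lambda>0$, deterministic steps $\gamma_k>0$, and i.i.d. standard Gaussian vectors $\xi^i_k$ independent of $X_0$, noisy SVGD is the recursion
$$X^i_k=X^i_{k-1}+\gamma_k\big(b_i(X_{k-1})-\lambda\nabla F(X^i_{k-1})\big)+\sqrt{2\lambda\gamma_k}\,\xi^i_k.\tag{7}$$
The elapsed time is $\tau_k=\gamma_1+\dots+\gamma_k$. The empirical measure is $\mu^n_k=\frac1n\sum_i\delta_{X^i_k}$, and its average is $\bar\mu^n_k=\tau_k^{-1}\sum_{j\le k}\gamma_j\mu^n_j$. The set $\mathscr L^n$ consists of the cluster points in distribution of $(\mu^n_k)_k$.

Recursion (7) is the Euler scheme of (2) with $\Pi=\pi^{\otimes n}$ and $b$ given by (6). We call this process the *noisy SVGD diffusion*. The next statement follows from standard arguments.

**Proposition 1.** *Let Assumptions 1 and 2 hold. The noisy SVGD diffusion has a unique invariant law $P_\infty$. If $\gamma_k\to0$, $\tau_k\to\infty$ and $X_0$ is square integrable, then $X_k$ converges in distribution to $P_\infty$. In particular, every element of $\mathscr L^n$ is distributed as the empirical measure of a configuration drawn from $P_\infty$.*

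We use the customary Gaussian initialization $P_a=\mathcal N(a,\frac12I_d)^{\otimes n}$, where $a$ is a global minimizer of $F$.

**Definition 1.** The mixing time of the noisy SVGD diffusion is
$$t_{\rm mix}=\inf\big\{t\ge0:\ \|P_aS_t-P_\infty\|_{TV}\le\tfrac14\ \text{ for every global minimizer $a$ of $F$}\big\}.$$

We have $\mathrm{KL}(P_a\|\Pi)\le Cnd$ by Lem. 1. Without the Stein drift, the mixing time would therefore be at most $C\log(2nd)$.

## 4 Convergence time of noisy SVGD

### 4.1 One target traps the particles for every kernel

**Theorem 1.** *There are universal constants $\alpha_0,L_0>0$ and, for each $\lambda>0$, a constant $c>0$ with the following property. Let $d\ge5$ and $n\ge1$ satisfy $n^2\log d\le cd$. There exist an even potential $F$ satisfying Assumption 1 with $(\alpha_0,L_0)$, two global minimizers $a^\pm$ of $F$, and two closed sets $\mathcal T^\pm$ such that the following holds.*

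*i) Both $\|\pi-\pi_0\|_{TV}$ and $\pi(\mathcal T^+\cup\mathcal T^-)$ are at most $e^{-cd/n^2}$. On $\mathcal T^\pm$, the last coordinate satisfies $\pm x_d\ge c\sqrt d/n$.*

*ii) Let $K$ satisfy Assumption 2 with $\ell^2\le cd/n^2$, let $\sup_k\gamma_k\le c/n$, and let $X_0\sim P_{a^\pm}$. Then*
$$\mathbb P\Big(X^i_k\in\mathcal T^\pm\ \text{ for all $i\in[n]$ and all $k$ with }\tau_k\le e^{cd/n^2}\Big)\ge1-e^{-cd/n^2}.$$
*This remains true if a new such kernel is chosen at each iteration, depending arbitrarily on the particles.*

*iii) For every kernel as in ii), $t_{\rm mix}\ge e^{cd/n^2}$.*

By Prop. 1, the two initializations lead to the same limit. By ii), their empirical measures have disjoint supports for an exponentially long time, so at least one of them stays far from that limit. Averaging does not help. Throughout this period, both $\mu^n_k$ and $\bar\mu^n_k$ estimate the mean of $x_d$ with an error of at least $c\sqrt d/n$, whereas a single exact sample has an error of order one.

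The restrictions in ii) are mild. The condition on $\ell$ holds whenever $\ell\le1$. The bound $c/n$ on the steps is of larger order than $d^{-1/2}$, the step size that the Langevin algorithm needs to be accurate in total variation even on $\pi_0$.

### 4.2 The exponent $d/n^2$ is optimal

**Theorem 2.** *Let Assumption 1 hold and let $K$ be the RBF kernel. There is $C=C(\alpha,L,\lambda)$ such that, for all $n,d\ge1$,*
$$t_{\rm mix}\le e^{C(1+d/n^2)}\log(2nd).$$

For a law $P$, set $t_P=\frac1{\alpha\lambda}\log(1+\mathrm{KL}(P\|\Pi))$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is $C=C(\alpha,L,\lambda,\ell)$ such that, for all $n,d\ge1$, $t\ge0$ and $P$,*
$$\|PS_t-P_\infty\|_{TV}\le2\exp\big(-e^{-Cd}(t-t_P)\big).$$

### 4.3 Number of particles needed for polynomial mixing

Fix $\lambda>0$ and let $T^*(n,d)=\inf_K\sup_Ft_{\rm mix}$. Here $K$ satisfies Assumption 2 with $\ell=1$, and $F$ satisfies Assumption 1 with $(\alpha_0,L_0)$. Th. 1 and Th. 2 immediately give the following.

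**Corollary 1.** *If $d\ge5$ and $n^2\log d\le cd$, then*
$$c\,\frac d{n^2}\le\log T^*(n,d)\le C\,\frac d{n^2}.$$
*If $n\ge\sqrt d$, then $T^*(n,d)\le C\log(2nd)$. Along a sequence $n_d\le d$, the time $T^*(n_d,d)$ is bounded by a polynomial in $d$ if and only if $n_d=\Omega(\sqrt{d/\log d})$.*

## 5 Overview of the proofs

On a Gaussian target, the Stein drift lowers the variance of each particle by a fraction of order at least $1/n$. A loss of this size is compatible with the absence of variance collapse proved in [19]. However, $\pi_0$ is concentrated on a shell of radius $\sqrt d$ and width of order one. The particles therefore stay at depth of order $\sqrt d/n$ below this shell, in a region of mass $e^{-cd/n^2}$. We build a wall in that region.

### 5.1 A wall below the Gaussian shell preserves the LSI

Let $m=d-1$. Write $x=(z,y)\in\mathbb R^m\times\mathbb R$, and define the depth $s=s(x)=\sqrt{m-1}-\|z\|$. Fix two smooth functions on $\mathbb R$:

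- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\psi$ is even, vanishes outside $[-2,2]$, and satisfies $-1\le\psi'\le0$ on $[0,\infty)$ and $\psi'=-1$ on $[\frac12,\frac32]$.

For $R>0$, define
$$F(x)=\tfrac12\|x\|^2+B(x),\qquad B(x)=R^2\chi(s/R)\,\psi(y/R),\tag{8}$$
$$a^\pm=(0,\pm R),\qquad \mathcal T^\pm=\{x:\ s\ge2R,\ |y\mp R|\le R/2\}.$$

**Proposition 2.** *There are universal constants $\alpha_0,L_0>0$ and $R_0\ge1$ such that, for $R_0\le R\le\sqrt m/16$, the potential (8) satisfies Assumption 1 with $(\alpha_0,L_0)$. The points $a^\pm$ are global minimizers of $F$, and $\nabla F(x)=x-a^\pm$ on $\mathcal T^\pm$. Both $\|\pi-\pi_0\|_{TV}$ and $\pi(s>R)$ are at most $e^{-R^2/2}$.*

### 5.2 Every kernel keeps every particle below the shell

Let $\mathcal A$ be the set of symmetric positive semidefinite $n\times n$ matrices whose diagonal entries equal $1/n$. It contains the matrices $(K(x^i,x^j)/n)_{i,j}$. Set
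$$\rho_k=\sqrt{1-2\lambda\gamma_k},\qquad \theta=\frac1{4\lambda+2}.$$
Let $Z_0,\xi_1,\xi_2,\dots$ be independent $n\times d$ standard Gaussian matrices. While the particles are in $\mathcal T^\pm$, the matrix $V_k$ with rows $X_k^i-a^\pm$ obeys a recursion of the form
$$V_0=Z_0/\sqrt2,\qquad V_k=(\rho_kI-\gamma_kA_k)V_{k-1}+\gamma_kr_k+\sqrt{1-\rho_k^2}\,\xi_k,\tag{9}$$
with $A_k\in\mathcal A$ and a small remainder $r_k$. The difficulty is that $A_k$ depends on the noise. We control all sequences $(A_k)$ on a single event.

**Proposition 3.** *There are universal constants $c,C>0$ and a constant $\Lambda=\Lambda(\lambda)\ge1$ with the following property. Let $n\le d$, $48\le\delta\le\sqrt m$, $T>0$ and $(1+\lambda)\sup_k\gamma_k\le\frac18$. There is an event of probability at least*
$$1-C(1+\lambda T)^2d^4e^{-c\delta^2}$$
*on which the following holds. For every $k$ with $\tau_k\le T$, all $A_1,\dots,A_k\in\mathcal A$, and all matrices $r_1,\dots,r_k$ with rows of norm at most $\delta$, each row $(z,y)$ of $V_k$ satisfies*
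$$\|z\|\le\sqrt m-\frac{\theta\sqrt m}{2n}+\Lambda\delta,\qquad|y|\le\Lambda\delta.$$

Th. 1 follows by taking $R$ and $\delta$ to be small multiples of $\sqrt d/n$.

### 5.3 A drift of entropic cost $D$ slows mixing by at most $e^{C(1+D)}$

**Proposition 4.** *In the setting of Section 2.3, let $D\ge0$. Assume that every $\mu$ with $\mathcal I(\mu\|\Pi)<\infty$ satisfies*
$$\mu(\|b\|^2)\le\mathcal I(\mu\|\Pi)+2D,\qquad \int\Big\langle b,\nabla\log\frac{d\mu}{d\Pi}\Big\rangle d\mu\le\frac\lambda2\,\mathcal I(\mu\|\Pi)+D.\tag{10}$$
*Then (2) has an invariant law $P_*$ with $\mathrm{KL}(P_*\|\Pi)\le D/(\alpha\lambda)$, and for all $P$ and $t\ge0$,*
$$\|PS_t-P_*\|_{TV}\le2e^{-\kappa(t-t_P)},\qquad\text{where}\quad e^{-C(1+D)}\le\kappa\le\alpha\lambda .$$
*The constant $C$ depends only on $\alpha$ and $\lambda$.*

The proof follows the scheme of Harris' theorem [17], with the divergence of the law as Lyapunov function and (4) in place of a small set.

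The Stein drift satisfies (10) with $D=O(d)$, which gives Th. 3. For the RBF kernel and $n\le d^2$, we show that the interaction between distinct particles is negligible. Each particle is left with its self-interaction $-\nabla F/n$, which satisfies (10) with $D=O(d/n^2)$. For $n>d^2$, the whole Stein drift is negligible after a logarithmic time. This gives Th. 2.

## 6 Conclusion

The Langevin rate of the population limit does not carry over to a fixed number of particles. With too few particles, the Stein drift can turn a logarithmic mixing time into an exponential one, and no choice of kernel prevents it. With the RBF kernel, $\sqrt d$ particles restore the logarithmic time.

Several questions remain. Does Th. 2 hold for every kernel, in particular for the IMQ kernel? Our upper bounds concern the diffusion: how many iterations of (7) do they require? Finally, $\lambda$ is fixed throughout: what is the optimal exponent when $\lambda$ vanishes as $n$ grows?

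# Appendix

## A Proof of Prop. 1

In this section, the constants $c,C$ depend on $\alpha,L,\lambda,\ell$.

**Lemma 1.** *Under Assumption 1, $F$ grows at least quadratically. Normalize it so that $\min F=0$, and let $a$ be a global minimizer. Then*
$$\|\nabla F\|^2\le2LF,\qquad F\le C\|\nabla F\|^2+Cd,\qquad \mathrm{KL}(P_a\|\pi^{\otimes n})\le Cnd.$$

*Proof.* Let $\nu_x=\mathcal N(x,\frac12I_d)$. The difference $\mathrm{KL}(\nu_x\|\pi)-\nu_x(F)$ does not depend on $x$, and $|\nu_x(F)-F(x)|\le Ld/4$. Talagrand's inequality bounds $\mathrm{KL}(\nu_x\|\pi)$ below by $\frac\alpha2\|x-\bar x\|^2$, where $\bar x$ is the mean of $\pi$. This gives the quadratic growth.

The first inequality follows from $0\le F(x-\nabla F(x)/L)\le F(x)-\|\nabla F(x)\|^2/(2L)$.

Next, $\nabla\log\frac{d\nu_x}{d\pi}(x')=\nabla F(x')-2(x'-x)$, so the LSI gives
$$2\alpha\,\mathrm{KL}(\nu_x\|\pi)\le2\|\nabla F(x)\|^2+(L+2)^2d.$$
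Taking $x=a$ proves the third inequality. The second follows from $F(x)\le\mathrm{KL}(\nu_x\|\pi)-\mathrm{KL}(\nu_a\|\pi)+Ld/2$. ∎

With this normalization, set $\bar F=\frac1n\sum_iF(x^i)$ and $J=\frac1n\sum_i\|\nabla F(x^i)\|^2$. Since $K$ is positive semidefinite, $|K|\le1$ and $\|\nabla_2K\|\le\ell$, we have
$$\frac1n\sum_i\langle\nabla F(x^i),b_i\rangle\le\ell\sqrt J,\qquad\|b_i\|\le\sqrt J+\ell.\tag{11}$$
By Lem. 1, the generator $\mathcal G$ of the diffusion therefore satisfies
$$\mathcal G\bar F\le\ell\sqrt J-\lambda J+\lambda Ld\le-\tfrac\lambda2J+Cd\le-c\bar F+Cd.\tag{12}$$
The noise is nondegenerate and $\bar F$ has compact sublevel sets. By [17, Th. 6.1], there is a unique invariant law $P_\infty$, and
$$\|PS_t-P_\infty\|_{TV}\le C'(1+P(\bar F))\,e^{-c't},$$
where $c',C'>0$ may depend on $n,d,F,K$.

For the algorithm, Taylor's formula and (11) give $\mathbb E\bar F(X_k)\le(1-c\gamma_k)\mathbb E\bar F(X_{k-1})+Cd\gamma_k$ for large $k$. Hence $M=\sup_k\mathbb E\bar F(X_k)$ is finite and $(X_k)$ is tight.

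Let $P$ be the limit in law of a subsequence $X_{k_j}$, and fix $t>0$. Choose $k_j'$ with $\tau_{k_j}-\tau_{k_j'}\to t$. After a further extraction, $X_{k'_j}$ converges in law to some $P'$ with $P'(\bar F)\le M$. The Euler scheme converges on bounded time intervals, because the drift is locally Lipschitz with linear growth. Thus $P=P'S_t$, and $\|P-P_\infty\|_{TV}\le C'(1+M)e^{-c't}$. Since $t$ is arbitrary, $P=P_\infty$. ∎

## B Proof of the lower bound

### B.1 Proof of Prop. 2

All constants in this subsection are universal. Write $r=\|z\|$.

**Smoothness.** The function $\chi(s/R)$ is locally constant outside $\{R\le s\le2R\}$. On this set $r\ge\sqrt{m-1}-2R\ge2R$, so $\|\nabla s\|=1$ and $\|\nabla^2s\|_{op}\le1/r\le1/R$. Therefore $B$ is smooth, $B\ge0$, and
$$\|\nabla^2B\|_{op}\le C,\qquad B+\|\nabla B\|^2\le CR^2\,\mathbf 1_{s\ge R}.\tag{13}$$

**Minimizers.** On $\{s\ge2R\}$ we have $F=\frac12r^2+w(y)$, where $w(y)=\frac12y^2+R^2\psi(y/R)$ is even. On $[R/2,3R/2]$ we have $w'(y)=y-R$, which gives the formula for $\nabla F$ on $\mathcal T^\pm$. For $y\ge R$ we have $w'(y)\ge0$. For $0\le y\le R/2$,
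$$w(y)\ge R^2\psi(\tfrac12)=R^2\big(\tfrac12+\psi(1)\big)=w(R).$$
So $w$ is minimal at $\pm R$, and $w(R)\le\frac32R^2$. On $\{s<2R\}$ we have $F\ge\frac12r^2\ge2R^2$. Hence $a^\pm$ are global minimizers.

**Distance to the Gaussian.** The Gaussian Poincaré inequality gives $\pi_0(r)\ge\sqrt{m-1}$. By Gaussian concentration [10], $\pi_0(s>R)\le e^{-R^2/2}$. Since $B\ge0$ vanishes on $\{s\le R\}$, we have $\pi\ge\pi_0$ on that set. Thus $\pi(s>R)$ and $\|\pi-\pi_0\|_{TV}$ are at most $\pi_0(s>R)$.

**The LSI.** We first bound the mass of $\{s\ge R\}$ by a Lyapunov argument in the spirit of [11]. Let
$$h(s)=\min(s_+^2/R,\ R),\qquad \mathbf u(x)=\big(h(s)\,z/r,\ 0\big).$$
The field $\mathbf u$ is bounded and locally $W^{1,1}$. For $s\ge0$ we have $\frac{m-1}r-r=s\,\frac{\sqrt{m-1}+r}r\ge2s$. Hence, almost everywhere,
$$\operatorname{div}_\pi\mathbf u=-h'+h\Big(\frac{m-1}r-r+R\chi'(s/R)\psi(y/R)\Big)\ge2sh-h'\ge h^2-\frac2R.$$
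The last step uses $h\le s_+$, together with $sh-h'=(s^3-2s)/R\ge-2/R$ for $0<s<R$.

Let $\mu=g^2\pi$ be a probability measure with $g\in C_c^\infty$, and write $\mathcal I=\mathcal I(\mu\|\pi)$. Integration by parts gives
$$\mu(h^2)-\frac2R\le-\int\langle\mathbf u,\nabla g^2\rangle\,d\pi\le\frac12\mu(h^2)+\frac12\mathcal I .$$
Thus $R^2\mu(s\ge R)\le\mu(h^2)\le\mathcal I+4/R$. Using $\pi_0(e^{-B})\le1$, the LSI for $\pi_0$, and (13), we get
$$\mathrm{KL}(\mu\|\pi)\le\tfrac12\mathcal I(\mu\|\pi_0)+\mu(B)\le\mathcal I+\mu\big(\|\nabla B\|^2+B\big)\le C\,\mathcal I+\frac CR.$$
Choose $R_0$ with $C/R_0\le\frac12\log2$. By homogeneity and approximation, every Lipschitz function $g$ satisfies
$$\mathrm{Ent}_\pi(g^2)\le C\,\pi(\|\nabla g\|^2)+\tfrac{\log2}2\,\pi(g^2).\tag{14}$$

It remains to remove the last term. If $\pi(g\ne0)\le\frac12$, Jensen's inequality gives $\mathrm{Ent}_\pi(g^2)\ge\pi(g^2)\log2$, so (14) yields $\pi(g^2)\le C\pi(\|\nabla g\|^2)$. For a general $g$, apply this to the positive and negative parts of $g$ minus a median. We obtain $\mathrm{Var}_\pi(g)\le C\pi(\|\nabla g\|^2)$. Combining this with (1), and with (14) applied to $g-\pi(g)$, proves the LSI with a universal constant. ∎

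### B.2 Proof of Prop. 3

The condition on the steps gives $\rho_k-\gamma_k\ge\frac12$ and $e^{-2\lambda\gamma_k}\le\rho_k\le e^{-\lambda\gamma_k}$. Every $A\in\mathcal A$ has trace one, and satisfies
$$0\preceq A\preceq I,\qquad|A_{ij}|\le1/n,\qquad(A^2)_{ii}\le1/n.$$
Let $\|\cdot\|_\infty$ denote the largest $\ell^1$ norm of a row. This norm is submultiplicative, and $\|A\|_\infty\le1$. Set
$$M_k=\rho_kI-\gamma_kA_k,\qquad\Phi_{k,j}=M_k\cdots M_{j+1},\qquad\varrho_{k,j}=\rho_k\cdots\rho_{j+1},$$
with $\Phi_{k,k}=I$ and $\varrho_{k,k}=1$. The first two lemmas are deterministic.

**Lemma 2.** *With $t=\tau_k-\tau_j$, we have $\|\Phi_{k,j}\|_\infty\le(1+2t)e^{-\lambda t}$.*

*Proof.* Since $0\preceq M_l\preceq\rho_lI$, we have $\|\Phi_{l,j}\|_{op}\le\varrho_{l,j}$. By induction on $k$,
$$\Phi_{k,j}=\varrho_{k,j}I-\sum_{l=j+1}^k\gamma_l\,\varrho_{k,l}\,A_l\Phi_{l-1,j}.$$
A row of $A_l\Phi_{l-1,j}$ has Euclidean norm at most $n^{-1/2}\varrho_{l-1,j}$, hence $\ell^1$ norm at most $\varrho_{l-1,j}$. We conclude with $\varrho_{k,l}\varrho_{l-1,j}\le2\varrho_{k,j}$ and $\varrho_{k,j}\le e^{-\lambda t}$. ∎

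**Lemma 3.** *Let $Q_0=\frac12I$ and $Q_k=M_kQ_{k-1}M_k+(1-\rho_k^2)I$. Then $(Q_k)_{ii}\le1-\theta/n$ for all $i$ and $k$.*

*Proof.* Let $N_k=I-Q_k$. Writing $N=N_{k-1}$ and dropping the index $k$ from $M,A,\rho,\gamma$, we have
$$N_k=MNM+2\rho\gamma A-\gamma^2A^2.$$
Since $2\rho\gamma A\succeq\gamma^2A^2$ and $Q_k\succeq0$, induction gives $0\preceq N_k\preceq I$. Therefore
$$2(AN)_{ii}\le(A^2)_{ii}+(N^2)_{ii}\le\frac1n+N_{ii}.$$
Expanding $MNM$ and discarding $\gamma^2(ANA)_{ii}\ge0$, we obtain
$$(N_k)_{ii}\ge(\rho^2-\rho\gamma)N_{ii}+\frac{\gamma(\rho-\gamma)}n\ge\big(1-(2\lambda+1)\gamma\big)N_{ii}+\frac\gamma{2n}.$$
The right-hand side is increasing in $N_{ii}$ and equals $\theta/n$ when $N_{ii}=\theta/n$. As $(N_0)_{ii}=\frac12\ge\theta/n$, the claim follows. ∎

Define $Z_k=\rho_kZ_{k-1}+\sqrt{1-\rho_k^2}\,\xi_k$, which does not involve the matrices $A_k$. Write its rows as $Z^p_k=(\zeta^p_k,\upsilon^p_k)\in\mathbb R^m\times\mathbb R$, and set $u_k=-\log\varrho_{k,0}\le2\lambda\tau_k$.

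**Lemma 4.** *With probability at least $1-C(1+\lambda T)^2d^4e^{-c\delta^2}$, for all $p,q\in[n]$ and all $j,l$ with $\tau_j,\tau_l\le T$,*
$$\Big|\langle\zeta^p_j,\zeta^q_l\rangle-m\,e^{-|u_j-u_l|}\mathbf 1_{p=q}\Big|\le\delta\sqrt m,\qquad|\upsilon^p_j|\le\delta.\tag{15}$$

*Proof.* The sequence $(Z_k)$ has the law of $(\mathsf Z_{u_k})$, where the entries of $\mathsf Z$ are independent stationary Ornstein-Uhlenbeck processes with covariance $e^{-|u-u'|}$. It suffices to prove the analogue of (15) for $\mathsf Z$ on $[0,2\lambda T]$.

Take the grid of mesh $1/d$ in this interval. It has at most $d(1+2\lambda T)$ points. At a pair of grid points, each inner product is a sum of $m$ i.i.d. products of two standard Gaussian variables. By Bernstein's inequality [10] and $\delta\le\sqrt m$, each inequality in (15) holds there with $\delta/2$ in place of $\delta$, except with probability $2e^{-c\delta^2}$. When all of them hold, $\|\mathsf Z^p_u\|\le2\sqrt m$ on the grid.

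For a grid point $u$ and $0\le t\le1/d$, write $\mathsf Z^p_{u+t}=e^{-t}(\mathsf Z^p_u+W_{e^{2t}-1})$, where $W$ is a Brownian motion in $\mathbb R^d$ and $e^{2t}-1\le3/d$. The Gaussian maximal inequality, applied to each coordinate, gives $\sup_{t\le3/d}\|W_t\|\le\delta/24$ except with probability $2de^{-c\delta^2}$. Then
$$\|\mathsf Z^p_{u+t}-\mathsf Z^p_u\|\le2\sqrt m/d+\delta/24\le\delta/12.$$
Moving off the grid thus changes an inner product by at most $\delta\sqrt m/3+\delta^2/144$, and its centering by at most $1$. The sum of these errors is less than $\delta\sqrt m/2$. A union bound and $n\le d$ conclude the proof. ∎

We now work on the event (15). From (9),
$$V_k-Z_k=M_k(V_{k-1}-Z_{k-1})-\gamma_kA_kZ_{k-1}+\gamma_kr_k.$$
Fix $k$ and solve this recursion:
$$V_k=\underbrace{Z_k+(2^{-1/2}-1)\Phi_{k,0}Z_0-\sum_{j=1}^k\gamma_j\Phi_{k,j}A_jZ_{j-1}}_{=:\ \sum_{j=0}^k\Gamma_jZ_j}\ +\ \sum_{j=1}^k\gamma_j\Phi_{k,j}r_j.\tag{16}$$
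By Lem. 2 and comparison with an integral, there is $\Lambda_0=\Lambda_0(\lambda)\ge1$ such that
$$\sum_j\|\Gamma_j\|_\infty\le\Lambda_0,\qquad\sum_j\gamma_j\|\Phi_{k,j}\|_\infty\le\Lambda_0.$$
Moreover,
$$\sum_{j,l}e^{-|u_j-u_l|}\,\Gamma_j\Gamma_l^\top=Q_k.\tag{17}$$
Indeed, when $A_1,\dots,A_k$ are deterministic and the $r_j$ vanish, both sides equal the covariance of a column of $V_k$. Both sides are functions of $A_1,\dots,A_k$ only. So (17) is an algebraic identity, valid however these matrices are chosen.

Let $(z,y)$ be row $i$ of $\sum_j\Gamma_jZ_j$. By (15), (17) and Lem. 3,
$$\|z\|^2=\sum_{j,l,p,q}(\Gamma_j)_{ip}(\Gamma_l)_{iq}\langle\zeta^p_j,\zeta^q_l\rangle\le m\Big(1-\frac\theta n\Big)+\Lambda_0^2\,\delta\sqrt m.$$
Hence $\|z\|\le\sqrt m-\frac{\theta\sqrt m}{2n}+\frac12\Lambda_0^2\delta$. Also $|y|\le\Lambda_0\delta$ by (15). Finally, the rows of the last sum in (16) have norm at most $\Lambda_0\delta$. Prop. 3 follows with $\Lambda=2\Lambda_0^2$. ∎

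### B.3 Proof of Th. 1

Take the potential (8) with
$$R=\frac{\theta\sqrt m}{8n},\qquad\delta=\frac R{2\Lambda},\qquad T=e^{cd/n^2}.$$
We have $\delta\le R\le\sqrt m/16$ and $d/n^2\ge1/c$. For $c=c(\lambda)$ small enough, the hypotheses of Prop. 2 and Prop. 3 hold, and i) follows from Prop. 2.

**Proof of ii).** Let $V_k$ have rows $V_k^i=X^i_k-a^\pm$, and let $Z_0=\sqrt2\,V_0$. On the event of Prop. 3, we show by induction that all particles are in $\mathcal T^\pm$ at each iteration $k\ge0$ with $\tau_k\le T$.

Assume that this holds at all iterations before $k$. For $1\le j\le k$, we then have $\nabla F(X^i_{j-1})=V^i_{j-1}$ and $\|V^i_{j-1}\|\le\sqrt m$. Hence (7) takes the form (9) up to iteration $k$, with
$$(A_j)_{ip}=\frac1nK(X^i_{j-1},X^p_{j-1}),\qquad r^i_j=\frac1n\sum_p\nabla_2K(X^i_{j-1},X^p_{j-1})+\frac{1-\lambda\gamma_j-\rho_j}{\gamma_j}\,V^i_{j-1}.$$
Since $0\le1-\lambda\gamma_j-\rho_j\le\lambda^2\gamma_j^2$, for $c$ small enough we have
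$$\|r^i_j\|\le\ell+\lambda^2\gamma_j\sqrt m\le(\sqrt c+\lambda^2c)\frac{\sqrt d}n\le\delta.$$
By Prop. 3, each row $(z,y)$ of $V_k$ satisfies
$$\|z\|\le\sqrt m-4R+R/2\le\sqrt{m-1}-2R,\qquad|y|\le R/2.$$
This means that $X^i_k\in\mathcal T^\pm$, which completes the induction. The event does not depend on the kernel, so the argument also covers adaptive kernels.

We have $d\le e^{cd/n^2}$ by assumption, and $C(1+\lambda)^2\le d$ when $c$ is small. The failure probability is therefore at most $e^{(7c-c_1)d/n^2}$, where $c_1>0$ depends on $\lambda$ but not on $c$. It suffices to take $c\le c_1/8$.

**Proof of iii).** Use a constant step and let it tend to zero. The interpolated scheme converges in law to the diffusion, and $\mathcal T^\pm$ is closed and convex. By the Portmanteau theorem [7], for $t<T$,
$$P_{a^\pm}S_t\big((\mathcal T^\pm)^n\big)\ge1-e^{-cd/n^2}\ge1-\frac1d\ge\frac45.$$
The two traps are disjoint, so $\|P_{a^+}S_t-P_{a^-}S_t\|_{TV}\ge\frac35$. These two laws cannot both be within $\frac14$ of $P_\infty$. ∎

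## C Proof of the upper bounds

### C.1 Proof of Prop. 4

By (3), (10), the LSI and Grönwall's lemma,
$$\mathrm{KL}(PS_t\|\Pi)\le e^{-\alpha\lambda t}\,\mathrm{KL}(P\|\Pi)+(1-e^{-\alpha\lambda t})\frac D{\alpha\lambda}.\tag{18}$$
Set
$$H=4+\frac{4D}{\alpha\lambda},\qquad T=\frac{\log4}{\alpha\lambda},\qquad\mathcal B=\{P:\mathrm{KL}(P\|\Pi)\le H\}.$$
By (18), $\mathcal B$ is stable under $S_t$, and $PS_{t_P}\in\mathcal B$ whenever $t_P<\infty$.

**Step 1: comparison with the Langevin diffusion.** Let $\mathbb Q$ be the law of $Y$ on $[0,T]$, and let $\mathbb P$ be the law of (2) started from $\Pi$. By Girsanov's theorem, $\mathcal Z=d\mathbb P/d\mathbb Q=\exp(\mathcal M_T-\frac12\langle\mathcal M\rangle_T)$, where $\mathcal M$ is a continuous local martingale under $\mathbb Q$ with $\langle\mathcal M\rangle_T=\frac1{2\lambda}\int_0^T\|b(Y_t)\|^2dt$.

Choose $q>0$ with $2q^2+q=\lambda^2/2$. Since $\mathbb E_{\mathbb Q}\exp(-2q\mathcal M_T-2q^2\langle\mathcal M\rangle_T)\le1$, the Cauchy-Schwarz inequality gives
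$$\big(\mathbb E_{\mathbb Q}\mathcal Z^{-q}\big)^2\le\mathbb E_{\mathbb Q}\,e^{(2q^2+q)\langle\mathcal M\rangle_T}=\mathbb E\exp\Big(\frac\lambda4\int_0^T\|b(Y_t)\|^2dt\Big)\le e^{\lambda DT/2}.$$
The last bound follows from (5) and the first inequality in (10). For an event $E$, Hölder's inequality gives $\mathbb Q(E)^{1+q}\le\mathbb P(E)^q\,\mathbb E_{\mathbb Q}\mathcal Z^{-q}$. Therefore
$$\mathbb P(E)\ge e^{-CD}\,\mathbb Q(E)^{1+1/q}.\tag{19}$$

**Step 2: two laws in $\mathcal B$ overlap after time $T$.** Let $P=f\Pi\in\mathcal B$ and $E_0=\{f\ge\frac12\}$, so that $P(E_0)\ge\frac12$. The data processing inequality gives $P(E_0)\log(1/\Pi(E_0))\le H+\log2$, hence $\Pi(E_0)\ge\frac14e^{-2H}$. For every $E_1$ with $\Pi(E_1)\ge\frac12$, (4) and (19) yield
$$PS_T(E_1)\ge\tfrac12\,\mathbb P(X_0\in E_0,\ X_T\in E_1)\ge\varepsilon,\qquad\text{where }\varepsilon:=e^{-C(1+D)}\le\tfrac12.$$
Every set, or its complement, has $\Pi$-measure at least $\frac12$. Hence $\|PS_T-P'S_T\|_{TV}\le1-\varepsilon$ for all $P,P'\in\mathcal B$.

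**Step 3: iteration.** By Step 2, there are probability measures $\nu,\tilde P,\tilde P'$ such that
$$PS_T=\varepsilon\nu+(1-\varepsilon)\tilde P,\qquad P'S_T=\varepsilon\nu+(1-\varepsilon)\tilde P'.$$
Let $f_T$ and $\tilde f$ be the densities of $PS_T$ and $\tilde P$ with respect to $\Pi$. Then $\tilde f\le2f_T$, and (18) gives $\mathrm{KL}(PS_T\|\Pi)\le H/2-1$. Consequently,
$$\mathrm{KL}(\tilde P\|\Pi)\le\log2+2\,\Pi(f_T\log_+f_T)\le\log2+\frac2e+2\,\mathrm{KL}(PS_T\|\Pi)\le H.$$
So $\tilde P\in\mathcal B$, and likewise $\tilde P'\in\mathcal B$. Repeating the argument, we get
$$\|PS_t-P'S_t\|_{TV}\le(1-\varepsilon)^{\lfloor t/T\rfloor}\le2e^{-\kappa t},\qquad\kappa=\varepsilon/T\le\alpha\lambda.$$
Taking $P'=PS_u$ shows that $(PS_t)_t$ is Cauchy in total variation. Its limit $P_*$ is invariant, and $\mathrm{KL}(P_*\|\Pi)\le D/(\alpha\lambda)$ by (18) and lower semicontinuity. For a general $P$, the claimed bound is trivial if $t\le t_P$. Otherwise, apply the last display to $PS_{t_P}$ and $P_*$. ∎

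### C.2 Proof of Th. 3

We reproduce the divergence computation of [5, 6] in order to track the dimension. Let $\mathcal H=\mathcal H_0^d$ and
$$\varphi(x,x')=-K(x,x')\nabla F(x')+\nabla_2K(x,x'),\qquad v=\frac1n\sum_j\varphi(\cdot,x^j)\in\mathcal H,$$
so that $b_i=v(x^i)$. The reproducing property gives $\langle v,\varphi(\cdot,x^i)\rangle_{\mathcal H}=(\operatorname{div}_\pi v)(x^i)$. Differentiating $K(x,x)=1$ gives $\nabla_2K(x,x)=0$ and $\Delta_2K(x,x)=-\operatorname{tr}\nabla_1\nabla_2K(x,x)$. Therefore
$$\operatorname{div}_\Pi b=n\|v\|_{\mathcal H}^2-\frac1n\sum_i\big(\Delta F(x^i)+\operatorname{tr}\nabla_1\nabla_2K(x^i,x^i)\big)\ge n\|v\|^2_{\mathcal H}-D,$$
with $D=(L+\ell^2)d$.

Let $A=(K(x^i,x^j)/n)_{i,j}$. The evaluation map $g\in\mathcal H_0\mapsto(g(x^i))_i$ has squared norm $n\|A\|_{op}$. Hence
$$\|b\|^2\le\|A\|_{op}\;n\|v\|^2_{\mathcal H}\le n\|v\|^2_{\mathcal H}.\tag{20}$$

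If $\mathcal I(\mu\|\Pi)<\infty$, then $\mu$ has a second moment by the LSI and Talagrand's inequality. Since $b$ grows at most linearly and $\operatorname{div}_\Pi b$ at most quadratically, we may integrate by parts:
$$\int\Big\langle b,\nabla\log\frac{d\mu}{d\Pi}\Big\rangle d\mu=-\mu(\operatorname{div}_\Pi b)\le D-\mu\big(n\|v\|_{\mathcal H}^2\big).\tag{21}$$
This gives the second inequality in (10). The left-hand side is at least $-\frac12\mu(\|b\|^2)-\frac12\mathcal I(\mu\|\Pi)$, so (20) gives the first. Th. 3 now follows from Prop. 4 and the uniqueness of $P_\infty$. We also obtain $\mathrm{KL}(P_\infty\|\Pi)\le Cd$. ∎

### C.3 Proof of Th. 2

Here $K$ is the RBF kernel, $\min F=0$, $a$ is any global minimizer, and constants depend on $\alpha,L,\lambda$.

We may assume that $n\ge n_0$ and $d\ge d_0$, for constants $n_0\ge\max(2,L/4,2/\lambda)$ and $d_0\ge2$ chosen below. Indeed, otherwise $d\le d_0+n_0^2\,d/n^2$, and the claim follows from Th. 3 and Lem. 1.

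The *decoupled diffusion* is (2) with $b$ replaced by its diagonal part $b^0_i=-\nabla F(x^i)/n$. Denote its semigroup by $S^0_t$. Set
$$G(\mathbf x)=\frac1{n^2}\sum_{i\ne j}K(x^i,x^j)\le1.$$

**Lemma 5.** *Let $X$ be either the noisy SVGD diffusion or the decoupled diffusion, started from $P_a$ or from $P_\infty$. For all $t,T\ge0$ and every stopping time $\sigma$ with values in $[t,t+T]$,*
$$\mathbb E\,e^{\bar F(X_t)/4}\le e^{Cd},\qquad\mathbb E\,G(X_\sigma)\le C(1+T)e^{-cd}.$$

*Proof.* Both drifts satisfy (11) with $\ell=1$, so both generators satisfy (12). Since $\|\nabla\bar F\|^2\le J$, Lem. 1 gives
$$\mathcal Ge^{\bar F/4}\le e^{\bar F/4}\Big(-\frac\lambda{16}J+Cd\Big)\le-e^{\bar F/4}+e^{Cd}.$$
Under $P_a$ we have $\mathbb Ee^{\bar F/4}\le(1-\frac L{8n})^{-nd/2}\le e^{Ld/8}$. Itô's formula and localization give the first bound when $X_0\sim P_a$. In particular, for a large enough constant $C_1$,
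$$\mathbb E\big[(1+\bar F(X_t))^2\,\mathbf 1_{\bar F(X_t)>C_1d}\big]\le Ce^{-d}.\tag{22}$$

Fix $i\ne j$, and write $\omega=\|x^i-x^j\|$ and $K_{ij}=e^{-\omega^2/2}$. By (11),
$$\mathcal GK_{ij}\le K_{ij}\Big(2\omega(\sqrt J+1)+\lambda(L+2)\omega^2-2\lambda d\Big).$$
Recall that $J\le2L\bar F$. If $\bar F\le C_1d$, then $2\omega(\sqrt J+1)\le\lambda d/2+C\omega^2$. Otherwise, we use $2K_{ij}\omega(\sqrt J+1)\le C(1+\bar F)$. The quantity $K_{ij}(C\omega^2-\lambda d/2)$ is positive only if $\omega^2\ge cd$, so it is at most $Ce^{-cd}$. Summing over pairs,
$$\mathcal GG\le-\lambda d\,G+Ce^{-cd}+C(1+\bar F)\mathbf 1_{\bar F>C_1d}.$$
Since $P_a(G)\le2^{-d/2}$, this inequality and (22) give $\mathbb EG(X_t)\le Ce^{-cd}$. Dynkin's formula between $t$ and $\sigma$ then gives the second bound.

Letting $t\to\infty$ along the noisy SVGD diffusion shows that $P_\infty(e^{\bar F/4})\le e^{Cd}$ and $P_\infty(G)\le Ce^{-cd}$. These are the only properties of the initial law that we used, so the argument also applies to $X_0\sim P_\infty$. ∎

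It now suffices to find a time $t\le e^{C(1+d/n^2)}\log(2nd)$ and a single law that is within $\frac18$ of $PS_t$ for both $P\in\{P_a,P_\infty\}$. Both initial laws satisfy $\mathrm{KL}(P\|\Pi)\le Cnd$.

**Case $n\le d^2$.** Section C.2, applied to one particle and the kernel $K\equiv1$, gives $\mu(\|\nabla F\|^2)\le\mathcal I(\mu\|\pi)+2Ld$. Hence the drift $-\nabla F/n$ on $\mathbb R^d$ satisfies the first inequality in (10) with $D=Cd/n^2$. It also satisfies the second, because $n\ge2/\lambda$ and
$$\int\Big\langle-\frac{\nabla F}n,\nabla\log\frac{d\mu}{d\pi}\Big\rangle d\mu\le\Big(\frac\lambda4+\frac1{\lambda n^2}\Big)\mathcal I(\mu\|\pi)+\frac{2Ld}{\lambda n^2}.$$
By Prop. 4, one decoupled particle has an invariant law $\nu$. Started from any $\mu$, its law at time $t$ is within $2(1+\mathrm{KL}(\mu\|\pi))e^{-\kappa t}$ of $\nu$, where $\kappa\ge e^{-C_2(1+d/n^2)}$.

Replace the particles at time $t$ by independent samples of $\nu$, one at a time, from the last to the first. To bound the cost of replacing particle $i$, apply the previous estimate to the conditional law of $x^i$ given $x^1,\dots,x^{i-1}$ under $P$. The chain rule for the divergence then gives
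$$\|PS^0_t-\nu^{\otimes n}\|_{TV}\le2\big(n+\mathrm{KL}(P\|\Pi)\big)e^{-\kappa t}.$$
This is at most $\frac1{16}$ for $t=e^{C_2(1+d/n^2)}\log(Cnd)$.

Next, $b_i-b_i^0=\frac1n\sum_{j\ne i}K_{ij}\,(x^i-x^j-\nabla F(x^j))$. The Cauchy-Schwarz inequality and $K_{ij}\|x^i-x^j\|^2\le1$ give
$$\|b-b^0\|^2\le2n(J+1)\,G.$$
By Lem. 5 and (22), the expectation of this quantity along the decoupled diffusion is at most $Cnd\,(\mathbb EG)^{1/2}\le Ce^{-c_2d}$. By Girsanov's bound and Pinsker's inequality,
$$\|PS_t-PS_t^0\|^2_{TV}\le Cte^{-c_2d}.$$
The constants $c_2$ and $C_2$ do not depend on $n_0$. Choose $n_0$ with $C_2/n_0^2\le c_2/2$. For $d_0$ large, the last distance is at most $\frac1{16}$, and so $\|PS_t-\nu^{\otimes n}\|_{TV}\le\frac18$.

**Case $n>d^2$.** By (18), there is $t_1\le C\log(2nd)$ such that $P'=PS_{t_1}$ satisfies $\mathrm{KL}(P'\|\Pi)\le Cd$. There is then $t_2\le C\log d$ such that the Langevin diffusion ($b=0$) started from $P'$ is within $\frac1{16}$ of $\Pi$ at time $t_2$.

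Let $X$ be the noisy SVGD diffusion started from $P'$. By (3) and (21),
$$\mathbb E\int_0^{t_2}n\|v\|^2_{\mathcal H}\,dt\le\mathrm{KL}(P'\|\Pi)+Dt_2\le Cd\log d.$$
Let $\sigma=\inf\{t:G(X_t)\ge d^{-4}\}$. Lem. 5 and Markov's inequality give $\mathbb P(\sigma\le t_2)\le Cd^4(1+t_2)e^{-cd}$. Before $\sigma$, bounding the off-diagonal part of $A$ by its Frobenius norm gives
$$\|A\|_{op}\le\frac1n+\sqrt G\le\frac2{d^2}.$$

Let $X'$ follow $X$ until $\sigma$ and the Langevin diffusion afterwards. By Girsanov's bound and (20), the divergence of its law on $[0,t_2]$ with respect to the Langevin law is at most
$$\frac1{4\lambda}\,\mathbb E\int_0^{\sigma\wedge t_2}\|b(X_t)\|^2dt\le C\,\frac{\log d}d.$$
Consequently,
$$\|PS_{t_1+t_2}-\Pi\|_{TV}\le\frac1{16}+C\sqrt{\frac{\log d}d}+Cd^4(1+t_2)e^{-cd},$$
which is at most $\frac18$ for $d_0$ large. ∎
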